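\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}} \def\X{\mathbb{X}} \def\cS{\mathcal{S}} \def\cT{\mathcal{T}} \def\cC{\mathcal{C}}
\def\ox{\bar{x}} \def\ou{\bar{u}} \def\ow{\bar{w}}
\def\la{\langle} \def\ra{\rangle} \def\ve{\varepsilon} \def\ph{\varphi} \def\vt{\vartheta}
\def\lm{\lambda} \def\Lm{\Lambda} \def\Om{\Omega}
\def\dist{\operatorname{dist}} \def\Int{\operatorname{int}} \def\rge{\operatorname{rge}}
\begin{document}

\begin{center}
{\bf\Large H\"older Subregularity and the Normal Multiplier Rule:\\[0.5ex] The Threshold 1/3 at Nondegenerate Unsaturated Arcs}
\end{center}
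\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small
\noindent{\bf Abstract.} This paper studies how weak an error bound can be and still serve as a constraint qualification in the problem of Bolza. The dynamics are smooth and affine in a control taken from a convex set, the endpoint constraints are affine equalities, and the costs are Lipschitzian with $\cC^1$ data. Arcs belong to any space between $\cC^\infty$ and $AC$. We prove that metric subregularity of any order greater than $1/3$ implies the normal multiplier rule at every minimizer whose control is almost everywhere interior and which is nondegenerate, whatever its corank. Nondegeneracy of such an arc is automatic if the dynamics and the arc are analytic and the endpoints are fixed. The statement fails at order $1/3$, while its finite-dimensional analog already fails at order $1/2$. At such arcs of corank one with nonzero second variation, subregularity of order $1/2$ is necessary and sufficient for the normal rule to hold for all costs. Finally, under a Lie bracket rank condition, ordinary metric subregularity is equivalent to classical normality whenever the control is bounded and is interior on a set of positive measure.\\[1ex]
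{\bf Key Words.} Calculus of variations, optimal control, constraint qualifications, H\"older metric subregularity, abnormal arcs, second variation\\[1ex]
{\bf Mathematics Subject Classification (2020)} 49K15, 49J53, 90C48, 93B05
\normalsize

\section{Introduction}

The multiplier rule of the calculus of variations involves the cost only when it holds in the {\em normal form}, with the cost multiplier equal to one. The classical way to guarantee this is to assume that the arc is {\em normal}, meaning that the constraints alone admit no nonzero multiplier \cite{bliss}. Variational analysis replaces normality by an error bound. Mohammadi and Mordukhovich \cite{mm}, building on \cite{mm0}, derived the normal rule for Bolza problems with velocity constraints in any space of arcs between $\cC^\infty$ and $AC$. Their qualification condition is {\em metric subregularity}: the distance from an arc to the feasible set is at most a constant times the violation of the constraints.

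This raises two questions. Which abnormal arcs satisfy that condition? And how weak can an error bound be while still producing the normal rule? For smooth equations in finite dimensions the second question is easy. A H\"older bound of order greater than $1/2$ suffices, and the problem of minimizing $x$ subject to $x^2=0$ shows that order $1/2$ does not.

We show that differential constraints behave differently. We consider smooth control-affine dynamics with a convex control set, affine endpoint equalities, and Lipschitzian costs with $\cC^1$ data. An arc is called {\em unsaturated} if its control is almost everywhere interior to the control set.

\begin{itemize}
\item At a nondegenerate unsaturated arc of any corank, {\em subregularity of any order greater than $1/3$ implies the normal rule} (Theorem~\ref{main}). Order $1/3$ does not suffice, even for analytic data. For unconstrained controls, nondegeneracy only excludes second variations of finite nonzero rank. It always holds at unsaturated analytic arcs of analytic systems with fixed endpoints.
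\item If such an arc has corank one and nonzero second variation, then subregularity of order $1/2$ is {\em necessary and sufficient} for the normal rule to hold for every cost minimized at the arc (Theorem~\ref{weakest}). It is thus the weakest constraint qualification there, in the sense of Gould and Tolle \cite{gt}. The linear error bound never holds at these arcs.
\item Under a Lie bracket rank condition, {\em the linear error bound is equivalent to normality}, provided that the control is bounded and is interior on a set of positive measure (Theorem~\ref{collapse}). In this setting the condition of \cite{mm} covers no abnormal arc.
\end{itemize}

The common reason is that rapid oscillations of the control hardly move the endpoints, although they are not small in $L^1$. An error bound therefore forces the feasible set to contain highly oscillating controls. When the order exceeds $1/3$, this property passes to the tangent cone, and oscillating tangent vectors turn out to be regular zeros of the second variation.

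Regular zeros of the second variation are a classical tool for abnormal problems; see Avakov \cite{av}, Arutyunov \cite{ar}, Agrachev and Sarychev \cite{asar}, and \cite[Chapter~20]{as}. That theory obtains normal multipliers, openness, and square-root estimates from assumptions on the second variation, such as 2-regularity or a negative index that is large relative to the corank. The implication (iii)$\Rightarrow$(ii) of Theorem~\ref{weakest} is of this known type. Our main step goes in the opposite direction: it deduces a regular zero from an error bound, with no assumption on the index. Linear error bounds for terminal constraints of nonlinear systems are obtained by Dolgopolik \cite{dol} from controllability of the linearization, and Theorem~\ref{collapse} provides a converse. Recent sufficient conditions for the normal rule in terms of reachable sets are given in \cite{tat}.

We also borrow three ideas: the Baire category method for differential inclusions, which goes back to Cellina \cite{cel}; the nonsingularity of generic controls, due to Sontag \cite{son} and Coron \cite{cor}; and Goh's integration by parts \cite{goh}. Here genericity has to be established inside the feasible set and its tangent cone. Our results do not contain the theorem of \cite{mm}, which at order one allows saturated controls, convex endpoint sets, and less regular dynamics.

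Section~\ref{prel} introduces the endpoint mapping and its derivatives, and Section~\ref{results} states the results. Section~\ref{tangent} is the technical core, where regular zeros are constructed. The multiplier rule is derived in Section~\ref{derivation}. Section~\ref{charact} proves the two characterizations and gives examples, and Section~\ref{concl} lists open questions.

\section{Basic Definitions and Preliminaries}\label{prel}

Fix $T>0$. The space $AC$ of absolutely continuous arcs $x\colon[0,T]\to\R^n$ has the norm $\|x\|_{ac}:=|x(0)|+\int_0^T|\dot x|\,dt$. We consider the constraints
\begin{equation}\label{system}
\dot x(t)\in f\big(t,x(t),\Om\big)\ \text{ a.e.},\qquad e\big(x(0),x(T)\big)=0,
\end{equation}
where $f(t,x,u):=f_0(t,x)+F(t,x)u$ and $F$ has the columns $f_1,\dots,f_m$. The following is assumed throughout.\\[1ex]
{\bf(A1)} The fields $f_0,\dots,f_m$ are of class $\cC^\infty$ on $[0,T]\times\R^n$, and $F$ has rank $m$ everywhere. The set $\Om\subset\R^m$ is closed and convex with nonempty interior. The mapping $e\colon\R^{2n}\to\R^d$ is affine and onto.\\[1ex]
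The velocity constraint $\dot x+g(t,x)\in\Om_1$ of \cite{mm}, with smooth $g$ and closed convex $\Om_1$, is the case of constant $F$.

Let $\cS\subset AC$ be the set of solutions to \eqref{system}. Fix $\ox\in\cS$ and let $\ou$ be its uniquely determined control. We call $\ox$ {\em unsaturated} if $\ou(t)\in\Int\Om$ for a.e.\ $t$.

Put $W:=\R^n\times L^1([0,T];\R^m)$ and $\ow:=(\ox(0),\ou)$. For $w=(x_0,u)$ near $\ow$, let $x_w$ solve $\dot x=f(t,x,u)$ with $x(0)=x_0$. Define
\[
E(w):=e\big(x_w(0),x_w(T)\big),\quad K:=\{(x_0,u)\in W\mid u(t)\in\Om\text{ a.e.}\},\quad Z:=K\cap E^{-1}(0).
\]
Since $f$ is affine in $u$, the implicit function theorem shows that $w\mapsto x_w$ and $E$ are of class $\cC^\infty$ near $\ow$. Since $F$ has rank $m$, the mapping $w\mapsto x_w$ is bi-Lipschitzian and identifies $Z$ near $\ow$ with $\cS$ near $\ox$. For $(x_0,u)$ and $(x_0,u_k)$ near $\ow$ we have
\begin{equation}\label{weak}
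u_k-u\to0\ \text{ weak$^*$ in }L^\infty\quad\Longrightarrow\quad E(x_0,u_k)\to E(x_0,u).
\end{equation}
Indeed, $\int_0^tF(s,x_w)(u_k-u)\,ds\to0$ uniformly in $t$, and Gronwall's inequality applies.

Given $\lm\in\R^d$, write $\nabla e^*\lm=(\lm^0,\lm^1)$ and let $q$ solve $\dot q=-f_x(t,x_w,u)^*q$ with $q(T)=\lm^1$. For a smooth field $Y(t,x)$ put $h_Y(t):=\la q(t),Y(t,x_w(t))\ra$. Then for $v=(\xi_0,\nu)\in W$ we have
\begin{gather}
\la\lm,\nabla E(w)v\ra=\la\lm^0+q(0),\xi_0\ra+\int_0^T\sum_{i=1}^mh_{f_i}\nu_i\,dt,\label{first}\\
\dot h_Y=h_{\partial_tY+[f_0,Y]}+\sum_{i=1}^mu_ih_{[f_i,Y]}\quad\text{a.e.},\label{bracket}
\end{gather}
where $[Y_1,Y_2]:=(\partial_xY_2)Y_1-(\partial_xY_1)Y_2$.

We call $\lm$ an {\em abnormal multiplier} at $w\in Z$ if $\la\lm,\nabla E(w)(w'-w)\ra\le0$ for all $w'\in K$. By \eqref{first}, this means that $q(0)=-\lm^0$ and that $F^*q(t)$ is normal to $\Om$ at $u(t)$ for a.e.\ $t$. The arc $x_w$ is {\em normal} if its only abnormal multiplier is zero, or equivalently if $0\in\Int\nabla E(w)(K-w)$.

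At the reference point we write
\[
A:=\nabla E(\ow),\qquad H:=\nabla^2E(\ow),\qquad N:=\ker A,\qquad\Lm:=\ker A^*,
\]
and $\pi$ denotes the orthogonal projection onto $\Lm$. The {\em corank} of $\ox$ is $\dim\Lm$. If $\ox$ is unsaturated, then $\Lm$ is the set of its abnormal multipliers. For $v=(\xi_0,\nu)$, let $\xi=\xi^v$ solve $\dot\xi=f_x\xi+F\nu$ with $\xi(0)=\xi_0$. Omitted arguments are always $(t,\ox(t),\ou(t))$. Differentiating the state equation twice gives
\begin{equation}\label{second}
\la\lm,H(v,v)\ra=\int_0^T\Big\la q,\;f_{xx}(\xi,\xi)+2\sum_{i=1}^m\nu_i(\partial_xf_i)\xi\Big\ra\,dt.
\end{equation}

The {\em second variation} is $B:=\pi H|_{N\times N}$. We put $Q(v):=B(v,v)$ for $v\in N$ and $B_\lm:=\la\lm,B\ra$ for $\lm\in\Lm$. The {\em rank} of $B_\lm$ is the codimension in $N$ of its kernel $\{v\mid B_\lm(v,\cdot)=0\}$. If $B_\lm(z,z)=0$ on a closed subspace $N'\subset N$ of finite codimension, then $B_\lm$ has finite rank. Indeed, its kernel contains every element of $N'$ that is $B_\lm$-orthogonal to a fixed complement of $N'$.

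If $\ou$ is of class $\cC^\infty$, define $DY:=\partial_tY+[f_0,Y]+\sum_i\ou_i(t)[f_i,Y]$. We say that $\lm\in\Lm$ has {\em finite order} if
\[
h_{[f_i,D^kf_j]}\not\equiv0\quad\text{for some }i,j\in\{1,\dots,m\}\text{ and }k\ge0.
\]
These are the functions that occur in the Goh and generalized Legendre--Clebsch conditions \cite{goh,kr}.

We use the following form of Robinson's stability theorem \cite{rob}.

\begin{Theorem}[\textbf{stability of regular systems}]\label{robinson}
Let $C$ be a closed convex subset of a Banach space, let $\bar y\in C$, and let $\tau$ vary in a metric space. Suppose that $\Psi(\tau,y)\in\R^d$ and $\nabla_y\Psi(\tau,y)$ are continuous near $(\bar\tau,\bar y)$, that $\Psi(\bar\tau,\bar y)=0$, and that $0\in\Int\nabla_y\Psi(\bar\tau,\bar y)(C-\bar y)$. Then there is $c>0$ such that for each $\tau$ near $\bar\tau$ the equation $\Psi(\tau,y)=0$ has a solution $y\in C$ with $\|y-\bar y\|\le c|\Psi(\tau,\bar y)|$.
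\end{Theorem}

\section{Bolza Problem under H\"older Subregularity}\label{results}

Let $\X$ be a linear space with $\cC^\infty([0,T];\R^n)\subset\X\subset AC$, equipped with the norm of $AC$, and let $\ox\in\cS\cap\X$. Consider the problem
\begin{equation}\label{bolza}
\text{minimize }\ J(x):=\ph\big(x(0),x(T)\big)+\int_0^T\vt\big(t,x(t),\dot x(t)\big)\,dt\ \text{ over }\ x\in\cS\cap\X.
\end{equation}
Its local minimizers are the $\X$-strong local minimizers of \cite{mm}. A cost is {\em admissible} if it satisfies the following condition.\\[1ex]
{\bf(A2)} The function $\ph$ is $\cC^1$, the integrand $\vt$ is measurable in $t$ and $\cC^1$ in $(x,\dot x)$, and $J(\ox)$ is finite. For $x$ in a tube around $\ox$ and all $\dot x$, the gradient $\vt_x$ is bounded by an integrable function of $t$, and $\vt_{\dot x}$ is bounded.\\[1ex]
We say that the {\em normal multiplier rule} holds at $\ox$ if there is $p\in AC$ satisfying the following conditions.\\[1ex]
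The {\sc Euler--Lagrange equation} for a.e.\ $t$:
\begin{equation}\label{euler}
\dot p+f_x^*p=\vt_x+f_x^*\vt_{\dot x}.
\end{equation}
The {\sc maximization condition} for a.e.\ $t$:
\begin{equation}\label{max}
\la p-\vt_{\dot x},F\ou\ra=\max_{u\in\Om}\,\la p-\vt_{\dot x},Fu\ra.
\end{equation}
The {\sc transversality inclusion}:
\begin{equation}\label{trans}
\big(p(0),-p(T)\big)\in\nabla\ph\big(\ox(0),\ox(T)\big)+\rge\nabla e^*.
\end{equation}
For constant $F$ these are the conditions of \cite[Theorem~3.1]{mm}.

\begin{Definition}[\textbf{subregularity of order $\gamma$}]
Let $0<\gamma\le1$. The constraints are {\em subregular of order $\gamma$} at $\ox$ if there is $\kappa>0$ such that
\begin{equation}\label{sr}
\dist(x;\cS\cap\X)\le\kappa\rho(x)^\gamma\quad\text{for all }x\in\X\text{ near }\ox,
\end{equation}
where $\rho(x):=\int_0^T\dist\big(\dot x;f(t,x,\Om)\big)\,dt+|e(x(0),x(T))|$.
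\end{Definition}

The case $\gamma=1$ is the qualification condition (H5) of \cite{mm}. The property becomes weaker as $\gamma$ decreases.

\begin{Definition}[\textbf{nondegenerate arcs}]
An unsaturated arc $\ox$ is {\em nondegenerate} if at least one of the following conditions holds.\\[0.5ex]
{\bf(N1)} $\Om=\R^m$, and each $B_\lm$ with $\lm\in\Lm$ is zero or has infinite rank.\\[0.5ex]
{\bf(N2)} The control $\ou$ is $\cC^\infty$, and each $\lm\in\Lm$ satisfies $B_\lm=0$ or has finite order.
\end{Definition}

Neither condition involves the sign or the index of $B_\lm$, and (N1) requires no regularity of the arc.

\begin{Theorem}[\textbf{normal rule under subregularity of order above 1/3}]\label{main}
Let $\ox$ be an unsaturated local minimizer of \eqref{bolza} with an admissible cost. Suppose that the constraints are subregular at $\ox$ of some order $\gamma>1/3$. If $\ox$ is nondegenerate, then the normal multiplier rule holds at $\ox$. Nondegeneracy is automatic when $f_0,\dots,f_m$ and $\ou$ are real analytic and both endpoints are fixed.
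\end{Theorem}

The examples in Section~\ref{charact} show that $\gamma=1/3$ cannot be allowed, and that neither unsaturation nor nondegeneracy can be omitted. The next theorem gives a converse in corank one, which is the generic corank of singular trajectories \cite{cjt}.

\begin{Theorem}[\textbf{the weakest qualification condition in corank one}]\label{weakest}
Let $\ox$ be unsaturated and nondegenerate, with $\Lm=\R\lm$ and $B_\lm\ne0$. Then the following are equivalent:
\begin{itemize}
\item[\rm(i)] The constraints are subregular at $\ox$ of some order $\gamma>1/3$.
\item[\rm(ii)] The constraints are subregular at $\ox$ of order $1/2$.
\item[\rm(iii)] The form $B_\lm$ is indefinite.
\item[\rm(iv)] The normal multiplier rule holds for every admissible cost for which $\ox$ is a local minimizer of \eqref{bolza}.
\end{itemize}
Moreover, the constraints are not subregular at $\ox$ of any order greater than $1/2$.
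\end{Theorem}

Let $\mathcal L$ be the smallest family of fields that contains $f_1,\dots,f_m$ and is closed under the operations $Y\mapsto\partial_tY+[f_0,Y]$ and $Y\mapsto[f_i,Y]$ for $i=1,\dots,m$. The {\em bracket condition} holds along $\ox$ if the values of these fields span $\R^n$ at each point $(t,\ox(t))$. This is the usual rank condition for strong accessibility.

\begin{Theorem}[\textbf{subregularity and normality}]\label{collapse}
Let the bracket condition hold along $\ox$, and let $\ou(t)\in\Int\Om$ on a set of positive measure.
\begin{itemize}
\item[\rm(i)] If the constraints are subregular at $\ox$ of some order $\gamma>0$, then $\ox$ is a limit in $AC$ of normal arcs from $\cS$. Consequently, $E$ maps each neighborhood of $\ow$ in $K$ onto a neighborhood of zero.
\item[\rm(ii)] Suppose in addition that $\ou$ is essentially bounded or that $\ox$ is unsaturated. Then the constraints are subregular at $\ox$ of order one if and only if $\ox$ is normal.
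\end{itemize}
\end{Theorem}

\section{Reduction to the Second Variation}\label{tangent}

We first express \eqref{sr} through the endpoint mapping.

\begin{Lemma}[\textbf{reduction to an error bound for controls}]\label{reduction}
The constraints are subregular of order $\gamma$ at $\ox$ if and only if $\cS\cap\X$ is dense in $\cS$ near $\ox$ and, for some $\kappa>0$,
\begin{equation}\label{eb}
\dist(w;Z)\le\kappa|E(w)|^\gamma\quad\text{for all }w\in K\text{ near }\ow.
\end{equation}
\end{Lemma}

\begin{proof}
For $x$ in a bounded set and $y\in\R^n$, the point $u\in\Om$ minimizing $|y-f(t,x,u)|$ is unique, depends continuously on $(t,x,y)$, and satisfies $|u|\le c(1+|y|)$. Hence $\dist(y;f(t,x,\Om))$ is Lipschitzian in $x$ with a constant of order $1+|y|$, and $\rho$ is continuous on $AC$. Since $\X$ is dense, \eqref{sr} extends to all $x\in AC$ near $\ox$. Taking $x\in\cS$ gives the density statement, and taking $x=x_w$ gives \eqref{eb}.

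Conversely, let $x$ be near $\ox$, and let $u(t)$ be the above minimizer for $y=\dot x(t)$. Then $|F(t,x)(u-\ou)|\le2|\dot x-f(t,x,\ou)|$, so that $w:=(x(0),u)\in K$ is near $\ow$. Gronwall's inequality gives $\|x_w-x\|_{ac}+|E(w)|\le c\rho(x)$. Now \eqref{eb} and the density statement yield \eqref{sr}.
\end{proof}

For the rest of this section $\ox$ is unsaturated. The set
\[
W_0:=\{v\in W\mid\ow\pm sv\in K\text{ for some }s>0\}
\]
is a linear subspace. It is dense, because it contains every $(\xi_0,\nu)$ with bounded $\nu$ that vanishes wherever $\ou$ is within some fixed positive distance of $\partial\Om$. Thus there is a linear mapping $R\colon\R^d\to W_0$ with $AR=I-\pi$. By convexity, $\ow+Ry\in K$ for all small $y$. The operator $I-RA$ projects $W$ onto $N$, and hence $N_0:=N\cap W_0$ is dense in $N$.

Let $\cT$ be the {\em contingent cone} to $Z$ at $\ow$. It consists of the limits of sequences $v_k$ with $\ow+r_kv_k\in Z$ for some $r_k\downarrow0$, and it is closed. Taylor's formula for $E$ and $\pi E$ shows that
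\begin{equation}\label{inclusion}
\cT\subset\{v\in N\mid Q(v)=0\}.
\end{equation}
From now until the end of this section we also assume \eqref{eb} with $\gamma>1/3$. We may take $\gamma\le2/3$, so that $\beta:=3\gamma\in(1,2]$. The next lemma is where the threshold enters.

\begin{Lemma}[\textbf{approximation by the tangent cone}]\label{cone}\
\begin{itemize}
\item[\rm(i)] There is $c>0$ such that $\dist(z;\cT)\le c\|z\|^\beta$ for all small $z$ with $\ow+z\in Z$.
\item[\rm(ii)] Each $v\in N_0$ with $Q(v)=0$ belongs to $\cT$.
\item[\rm(iii)] If $\Om=\R^m$ and $v_k\in N$ is a bounded sequence with $Q(v_k)\to0$, then $\dist(v_k;\cT)\to0$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) We have $Az+\frac12H(z,z)=O(\|z\|^3)$, and in particular $Az=O(\|z\|^2)$. Put $z':=\frac12z-\frac14RAz$. The point $\ow+z'$ is the midpoint of $\ow+z$ and $\ow-\frac12RAz$, so it belongs to $K$. Moreover,
\[
E(\ow+z')=\tfrac14Az+\tfrac18H(z,z)+O(\|z\|^3)=O(\|z\|^3).
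\]
By \eqref{eb} there is $z_1$ with $\ow+z_1\in Z$ and $\|z_1-z/2\|\le c_0\|z\|^\beta$, where $c_0$ does not depend on $z$. Repeating this step gives $z_0=z,z_1,z_2,\dots$, and the vectors $v_k:=2^kz_k$ satisfy
\[
\|v_{k+1}-v_k\|\le2c_0\,2^{-k(\beta-1)}\|v_k\|^\beta.
\]
Since $\beta>1$, induction gives $\|v_k\|\le2\|z\|$ for small $z$. Hence $v_k$ converges to some $v$ with $\|v-z\|\le c\|z\|^\beta$. As $\ow+2^{-k}v_k\in Z$, we have $v\in\cT$.

(ii) For $v\in N$ put $w_r:=\ow+rv-\frac12r^2RH(v,v)$. Then $E(w_r)=\frac12r^2Q(v)+O(r^3)$, uniformly for bounded $v$. If $v\in N_0$ and $Q(v)=0$, then $w_r\in K$ for small $r$, and $\dist(w_r;Z)=O(r^\beta)=o(r)$.

(iii) Use the same formula with $v=v_k$ and $r=r_k:=|Q(v_k)|+1/k$. It gives $\dist(\ow+r_kv_k;Z)=O(r_k^\beta)$. By (i), $\dist(v_k;\cT)=O(r_k^{\beta-1})$.
\end{proof}

Call $v=(\xi_0,\nu)\in W$ {\em wild} if the set $\{t\in I\mid\nu(t)\in O\}$ has positive measure for every nontrivial interval $I\subset[0,T]$ and every open ball $O\subset\R^m$. If $v$ is wild and $a_0+\sum_i\nu_ia_i=0$ a.e.\ for continuous functions $a_0,\dots,a_m$, then all these functions vanish identically.

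\begin{Lemma}[\textbf{existence of wild tangent vectors}]\label{wild}
The cone $\cT$ contains a wild element.
\end{Lemma}

\begin{proof}
Let $\cT_{I,O}$ be the set of $(\xi_0,\nu)\in\cT$ such that $\nu\in O$ on a subset of $I$ of positive measure. It is open in $\cT$. Wildness can be tested on countably many pairs $(I,O)$. By Baire's theorem, it suffices to show that each $\cT_{I,O}$ is dense in $\cT$.

Fix $v=(\xi_0,\nu)\in\cT$ and $\ve>0$, and let $o$ be the center of $O$. Choose $r_j\downarrow0$ and $v_j\to v$ with $\ow+r_jv_j\in Z$. After passing to a subsequence, Egorov's theorem gives a set $G\subset I$ of positive measure on which $\nu$ and the control components of $v_j$ are uniformly bounded. Shrinking $G$, we may assume that $\ou$ stays at a positive distance from $\partial\Om$ on $G$ and that $\int_G|o-\nu|\,dt<\ve$.

Let $\chi_k$ be the Rademacher functions on $[0,T]$, and put $b_k:=(0,\chi_k1_G(o-\nu))$. For large $j$, all the points $\ow+r_j(v_j+b_k)$ belong to $K$. By \eqref{weak} there is $k_j\ge j$ with $|E(\ow+r_j(v_j+b_{k_j}))|\le r_j^3$. Then \eqref{eb} and Lemma~\ref{cone}(i) give $v_j'\in\cT$ with
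\[
\|v_j'-v-b_{k_j}\|\to0.
\]
The control component of $v+b_{k_j}$ equals $o$ on the set $\{t\in G\mid\chi_{k_j}(t)=1\}$, whose measure tends to $|G|/2$. Therefore $v_j'\in\cT_{I,O}$ and $\|v_j'-v\|<\ve$ for large $j$.
\end{proof}

\begin{Lemma}[\textbf{multipliers of finite order}]\label{order}
Let $\ou$ be $\cC^\infty$, and let $\lm\in\Lm$ have finite order. Then the kernel of $B_\lm$ contains no wild element, and $B_\lm$ has infinite rank.
\end{Lemma}

\begin{proof}
Suppose that a wild $v=(\xi_0,\nu)$ lies in the kernel. Then $\la\lm,H(v,\cdot)\ra=-A^*\mu$ for some $\mu\in\R^d$, and so $\nabla E(\ow+sv)^*(\lm+s\mu)=O(s^2)$. Let $h^s_Y$ be the function $h_Y$ associated with $\ow+sv$ and $\lm+s\mu$, and put $\eta_Y:=\partial_sh^s_Y|_{s=0}$. By \eqref{first}, $\eta_{f_j}\equiv0$ for $j=1,\dots,m$. Differentiating the integral form of \eqref{bracket} in $s$ shows that $\eta_Y$ is absolutely continuous, with
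\[
\dot\eta_Y=\eta_{DY}+\sum_i\nu_ih_{[f_i,Y]}\quad\text{a.e.}
\]
Since $v$ is wild, $\eta_Y\equiv0$ implies that $\eta_{DY}\equiv0$ and $h_{[f_i,Y]}\equiv0$ for $i=1,\dots,m$. By induction all the functions $h_{[f_i,D^kf_j]}$ vanish, which is a contradiction.

If $B_\lm$ had finite rank, its kernel would be closed and of finite codimension in $W$. It would then have a complement consisting of elements with continuous control components. Adding such an element preserves wildness. Thus Lemma~\ref{wild} would produce a wild element of the kernel.
\end{proof}

Under (N1) the control $\ou$ cannot be differentiated, and a different argument is needed. Call a sequence in $W$ {\em weak$^*$ null} if it is bounded and tends to zero weak$^*$ in $\R^n\times\cC([0,T];\R^m)^*$. By \eqref{first}, the components of $\nabla E(w)$ belong to the closed subspace $\R^n\times\cC([0,T];\R^m)$ of $W^*$. The same is then true of their derivatives in $w$. Hence $A$ and each $H(z,\cdot)$ tend to zero along weak$^*$ null sequences.

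\begin{Lemma}[\textbf{cancellation of weak limits}]\label{cancel}
If $b_k\in N$ is weak$^*$ null and $Q(b_k)\to y$, then there is a weak$^*$ null sequence $b_k'\in N$ with $Q(b_k')\to-y$.
\end{Lemma}

\begin{proof}
Consider any weak$^*$ null sequence $v=(\xi_0,\nu)$ in $W$, whose index we suppress, and put $V(t):=\int_0^t\nu\,ds$. These functions are uniformly bounded, and $V(T)\to0$. By Helly's theorem they tend to zero in measure. The function $\zeta:=\xi-FV$ satisfies
\[
\dot\zeta=f_x\zeta+\Big(f_xF-\frac{d}{dt}F(t,\ox(t))\Big)V,\qquad\zeta(0)=\xi_0,
\]
and therefore tends to zero uniformly. Thus \eqref{second} gives
\[
\la\lm,H(v,v)\ra=2\sum_{i,j}\int_0^Tc_{ij}\dot V_iV_j\,dt+o(1),\qquad c_{ij}:=\la q,(\partial_xf_i)f_j\ra.
\]
The functions $c_{ij}$ are absolutely continuous, so integration by parts shows that their symmetric part contributes $o(1)$. Define continuous functions $\Gamma_{ij}\colon[0,T]\to\Lm$ by $\la\lm,\Gamma_{ij}\ra=h_{[f_i,f_j]}$ for $\lm\in\Lm$. We obtain
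\begin{equation}\label{area}
\pi H(v,v)=\sum_{i<j}\int_0^T\Gamma_{ij}\,(V_i\dot V_j-V_j\dot V_i)\,dt+o(1).
\end{equation}

It follows that $-y$ is a finite sum $\sum_l\alpha_l\Gamma_{i_lj_l}(t_l)$. Let $V^k$ vanish outside pairwise disjoint intervals that shrink to the points $t_l$ as $k\to\infty$. On the $l$th interval, let it traverse a fixed circle through the origin in the $(i_l,j_l)$-plane with oriented area $\alpha_l/2$. The sequence $(0,\dot V^k)$ is weak$^*$ null. Its projection $b_k':=(I-RA)(0,\dot V^k)$ differs from it by $o(1)$ in norm, and \eqref{area} gives $Q(b_k')\to-y$.
\end{proof}

Let $\Lm_1$ be the orthogonal complement in $\Lm$ of $\{\lm\mid B_\lm=0\}$. Then $B$ takes its values in $\Lm_1$. We call $v\in N$ a {\em regular zero} if $Q(v)=0$ and $B(v,N)=\Lm_1$.

\begin{Proposition}[\textbf{existence of a regular zero}]\label{regular}
Let $\ox$ be unsaturated and nondegenerate, and let \eqref{eb} hold with $\gamma>1/3$. Then $B_\lm$ has infinite rank for each nonzero $\lm\in\Lm_1$, and $Q$ has a regular zero.
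\end{Proposition}

\begin{proof}
Under (N2), both claims follow from \eqref{inclusion} and Lemmas~\ref{wild} and~\ref{order}. Suppose that (N1) holds. The first claim is then immediate. We may assume that $s:=\dim\Lm_1\ge1$, since otherwise $v=0$ is a regular zero. By the first claim, the values of $Q$ on any closed subspace of finite codimension in $N$ span $\Lm_1$.

We construct unit vectors $v_k\in N$ and polynomials $P_k$ inductively. Given $v_1,\dots,v_{k-1}$, choose $z_{k1},\dots,z_{ks}\in N$ one after another so that they are $B$-orthogonal to each other and to $v_1,\dots,v_{k-1}$, and so that the vectors $Q(z_{kj})$ form a basis of $\Lm_1$. Identifying $\Lm_1$ with $\R^s$, put
\[
P_k(v):=\det\big[B(v,z_{k1}),\dots,B(v,z_{ks})\big],\qquad v\in N.
\]
This homogeneous polynomial of degree $s$ does not vanish at $\sum_jz_{kj}$. Rescale $z_{k1}$ so that the supremum of $|P_k|$ over the unit ball is one, and choose a unit vector $v_k$ with $|P_k(v_k)|>1/2$.

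By the polarization formula, the symmetric $s$-linear form of $P_k$ has norm at most $s^s/s!$. Hence there is $\delta>0$, {\em depending only on $s$}, such that
\begin{equation}\label{uniform}
|P_k(v_k+z)|\ge1/4\quad\text{for all }z\in N\text{ with }\|z\|\le\delta.
\end{equation}

Pass to a subsequence along which $v_k$ converges weak$^*$ in $\R^n\times\cC([0,T];\R^m)^*$, and relabel it. Then $b_k:=v_k-v_{k-1}$ is weak$^*$ null, and $P_k(b_k+z)=P_k(v_k+z)$ by orthogonality. Along a further subsequence of $b_k$ we have $Q(b_k)\to y$. Take $b_l'$ from Lemma~\ref{cancel}. For fixed $k$, both $B(b_k,b_l')$ and $B(z_{kj},b_l')$ tend to zero as $l\to\infty$. In view of \eqref{uniform}, we can choose $l_k\ge k$ such that
\[
|B(b_k,b_{l_k}')|\le1/k\quad\text{and}\quad|P_k(b_k+b_{l_k}'+z)|\ge1/8\ \text{ for all }z\in N\text{ with }\|z\|\le\delta.
\]
Then $Q(b_k+b_{l_k}')\to0$. For large $k$, Lemma~\ref{cone}(iii) gives $v\in\cT$ within distance $\delta$ of $b_k+b_{l_k}'$. Thus $Q(v)=0$ and $P_k(v)\ne0$, so $v$ is a regular zero.
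\end{proof}

\section{Derivation of the Multiplier Rule}\label{derivation}

An admissible cost is Lipschitzian near $\ox$ in $AC$. By dominated convergence it is G\^ateaux differentiable at $\ox$, as in \cite[Theorem~4.1]{mm}, and hence Hadamard differentiable there. Put
\[
\ell(v):=\nabla J(\ox)\xi^v=\big\la\nabla\ph,(\xi(0),\xi(T))\big\ra+\int_0^T\big(\la\vt_x,\xi\ra+\la\vt_{\dot x},\dot\xi\ra\big)\,dt.
\]

\begin{Lemma}[\textbf{primal form of the normal rule}]\label{primal}
At an unsaturated arc, the normal multiplier rule holds if and only if $\ell$ vanishes on $N$.
\end{Lemma}

\begin{proof}
For any solution $p$ of \eqref{euler}, integrating the derivative of $\la p,\xi\ra$ gives
\[
\ell(v)=\big\la\nabla\ph-(p(0),-p(T)),(\xi(0),\xi(T))\big\ra-\int_0^T\la F^*(p-\vt_{\dot x}),\nu\ra\,dt.
\]
At an unsaturated arc, \eqref{max} means that $F^*(p-\vt_{\dot x})=0$ a.e. Thus the normal rule implies that $\ell=0$ on $N$.

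Conversely, if $\ell=0$ on $N$, then $\ell+A^*\mu=0$ for some $\mu\in\R^d$. Solve \eqref{euler} with $-p(T)=\nabla_{x_T}\ph+\mu^1$. Since $\xi_0$ and $\nu$ are arbitrary, the identity above yields $p(0)=\nabla_{x_0}\ph+\mu^0$ and $F^*(p-\vt_{\dot x})=0$ a.e.
\end{proof}

The next lemma uses the standard bracket expression for the second variation; see \cite[Chapter~20]{as}.

\begin{Lemma}[\textbf{analytic arcs are nondegenerate}]\label{analytic}
Let $f_0,\dots,f_m$ and $\ou$ be real analytic, and let both endpoints be fixed. If $\lm\in\Lm$ does not have finite order, then $B_\lm=0$.
\end{Lemma}

\begin{proof}
Let $\Phi_t$ be the flow of $f(t,x,\ou(t))$ starting at time zero, and put $\widehat Y(t,y):=\nabla\Phi_t(y)^{-1}Y(t,\Phi_t(y))$. This operation preserves brackets. It also satisfies $\partial_t\widehat Y=\widehat{DY}$ and $h_Y(t)=\la q(0),\widehat Y(t,\ox(0))\ra$. The functions
\[
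k_{ij}(s,t):=\big\la q(0),[\widehat f_i(s,\cdot),\widehat f_j(t,\cdot)](\ox(0))\big\ra
\]
are analytic. Their $l$th derivatives in $t$ at $t=s$ equal $h_{[f_i,D^lf_j]}(s)=0$. Hence $k_{ij}\equiv0$.

Let $v=(0,\nu)\in N$ and $g_t:=\sum_i\nu_i(t)\widehat f_i(t,\cdot)$. Then $x_{\ow+rv}(t)=\Phi_t(y_r(t))$, where $\dot y_r=rg_t(y_r)$. With all fields evaluated at $\ox(0)$, we have
\[
y_r(T)=\ox(0)+r\int_0^Tg_t\,dt+r^2\iint_{s<t}(\nabla g_t)g_s\,ds\,dt+O(r^3).
\]
The first integral vanishes because $\xi(T)=0$. Consequently, the integral of $(\nabla g_t)g_s$ over the whole square also vanishes, and
\[
B_\lm(v,v)=2\iint_{s<t}\la q(0),(\nabla g_t)g_s\ra\,ds\,dt=\sum_{i,j}\iint_{s<t}k_{ij}(s,t)\nu_i(s)\nu_j(t)\,ds\,dt=0.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
The last assertion of the theorem is Lemma~\ref{analytic}. By Lemma~\ref{reduction} and the continuity of $J$, the bound \eqref{eb} holds and $\ox$ is a local minimizer of $J$ on all of $\cS$. Hence $\ell\ge0$ on $\cT$. The zero set of $Q$ in $N_0$ is symmetric, so Lemma~\ref{cone}(ii) gives
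\begin{equation}\label{vanish}
\ell(z)=0\quad\text{for all }z\in N_0\text{ with }Q(z)=0.
\end{equation}

Take a regular zero $v$ from Proposition~\ref{regular}. Since $N_0$ is dense in $N$, there is a subspace $M\subset N_0$ that $B(v,\cdot)$ maps isomorphically onto $\Lm_1$. For $v'\in N_0$ close to $v$, the implicit function theorem gives a small $y\in M$ with $Q(v'+y)=0$. Replacing $v$ by $v'+y$, we may assume that $v\in N_0$, with the same $M$.

Let $z\in N_0$ satisfy $B(v,z)=0$. The implicit function theorem gives a smooth curve $y(r)\in M$ with $y(0)=0$ and $Q(v+rz+y(r))=0$. Differentiating twice, we get
\[
y'(0)=0,\qquad Q(z)+B\big(v,y''(0)\big)=0.
\]
By \eqref{vanish}, $\ell(v+rz+y(r))=0$ for all small $r$. Hence $\ell(z)=0$ and $\ell(y''(0))=0$.

The first equality, valid for all such $z$, shows that $\ell=B_\lm(v,\cdot)$ on $N_0$ for some $\lm\in\Lm_1$. The second then gives
\[
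B_\lm(z,z)=-B_\lm\big(v,y''(0)\big)=-\ell\big(y''(0)\big)=0.
\]
Projection along $M$ shows that these vectors $z$ are dense in $\ker B(v,\cdot)$, which has finite codimension in $N$. Thus $B_\lm$ has finite rank, and Proposition~\ref{regular} forces $\lm=0$. Therefore $\ell=0$ on $N_0$, and hence on $N$. Lemma~\ref{primal} completes the proof.
\end{proof}

\section{Characterizations of Subregularity and Examples}\label{charact}

Call an element of $W$ {\em smooth} if its control component is $\cC^\infty$. Mollification shows that the smooth elements of $K$ are dense in $K$. Their trajectories are $\cC^\infty$ and so belong to $\X$. Consequently, if we prove \eqref{eb} by a correction that takes smooth elements to smooth elements, then the density requirement in Lemma~\ref{reduction} also holds.

\begin{proof}[\bf Proof of Theorem~\ref{weakest}]
The implication (ii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(iv) follows from Theorem~\ref{main}.

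(iv)$\Rightarrow$(iii). Suppose that $B_\lm$ is semidefinite, say nonnegative. Choose $z\in N$ with $B_\lm(z,z)>0$, and put $\ell_0(v):=B_\lm(z,v-RAv)$ for $v\in W$. If $\ow+v\in Z$, then $Av=O(\|v\|^2)$ and $\pi H(v,v)=O(\|v\|^3)$. Hence $Q(v-RAv)=O(\|v\|^3)$, and the Cauchy--Schwarz inequality gives $|\ell_0(v)|\le c\|v\|^{3/2}$.

The mapping $v\mapsto\xi^v$ is an isomorphic embedding of $W$ into $AC$. By the Hahn--Banach theorem, $\ell_0(v)=L(\xi^v)$ for a functional $L(x)=\la a,x(0)\ra+\int_0^T\la\phi,\dot x\ra\,dt$ with $\phi\in L^\infty$. Since $x_{\ow+v}-\ox=\xi^v+O(\|v\|^2)$, we have $|L(x-\ox)|\le c'\|x-\ox\|_{ac}^{3/2}$ for $x\in\cS$ near $\ox$.

Let $\psi(r):=r^{3/2}$ on $[0,1]$ and $\psi(r):=(3r-1)/2$ for $r>1$. The cost
\[
J(x):=L(x)+\alpha\psi\big(|x(0)-\ox(0)|\big)+\alpha\int_0^T\psi\big(|\dot x-\dot\ox|\big)\,dt
\]
is admissible. By Jensen's inequality, $\ox$ minimizes it locally on $\cS$ when $\alpha$ is large. For this cost $\ell=\ell_0$, which does not vanish on $N$. By Lemma~\ref{primal}, (iv) fails.

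(iii)$\Rightarrow$(ii). Choose smooth $v_1,\dots,v_{d-1}$ such that the vectors $Av_j$ form a basis of $\rge A$. Choose also smooth $v_\pm\in N$ with $\pm B_\lm(v_\pm,v_\pm)>0$. Let $\chi\colon\R^m\to[0,1]$ be a smooth function with compact support in $\Int\Om$. For each chosen vector $v=(\xi_0,\nu)$ and for $w=(x_0,u)$, put $v^w:=(\xi_0,\chi(u)\nu)$. This vector depends continuously on $w$.

As $\ox$ is unsaturated, we can choose $\chi$ to make each $v^{\ow}$ as close to $v$ as we wish. We may thus assume that the vectors $Av_j^{\ow}$ still form a basis of $\rge A$. We may also assume that $\pm B_\lm(\tilde v_\pm,\tilde v_\pm)>0$, where $\tilde v_\pm$ is the projection of $v_\pm^{\ow}$ onto $N$ along the span of the $v_j^{\ow}$. The points
\[
w^\pm(a,s):=w+\sum_ja_jv_j^w+sv_\pm^w
\]
belong to $K$ for all $w\in K$ and all $(a,s)$ in a fixed neighborhood of zero.

For $w$ near $\ow$, the implicit function theorem solves $(I-\pi)E(w^\pm(a,s))=0$ in the form $a=a_w^\pm(s)$, with $|a_w^\pm(s)|\le c(|E(w)|+|s|)$. Put $g_w^\pm(s):=\la\lm,E(w^\pm(a_w^\pm(s),s))\ra$. Then
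\[
g_w^+(0)=g_w^-(0)=O(|E(w)|),\qquad(g_{\ow}^\pm)''(0)=B_\lm(\tilde v_\pm,\tilde v_\pm).
\]
The second derivatives are continuous in $(w,s)$, so $\pm(g_w^\pm)''\ge2c_0>0$ near $(\ow,0)$.

If $g_w^-(0)>0$, take $s$ of a sign for which $s(g_w^-)'(0)\le0$. Then $g_w^-(s)\le g_w^-(0)-c_0s^2$, and $g_w^-$ has a zero with $|s|=O(|E(w)|^{1/2})$. If $g_w^-(0)<0$, use $g_w^+$ in the same way. If $g_w^-(0)=0$, take $s=0$. This proves \eqref{eb} with $\gamma=1/2$ by a correction that preserves smoothness.

Finally, suppose that \eqref{eb} holds with $\gamma>1/2$. For $v\in N_0$ we have $E(\ow+rv)=O(r^2)$, and so $v\in\cT$. By \eqref{inclusion} and density, $Q=0$. This contradicts $B_\lm\ne0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{collapse}]
(i) Let $U$ be a small open ball around $\ow$, so that \eqref{weak} and \eqref{eb} hold in $U$ and the bracket condition holds along the corresponding arcs. Then $Z\cap U$ is a Baire space. Let $I$ run over a countable base of intervals of $[0,T]$ that includes $[0,T]$, and let $O$ run over a countable base of balls of $\Int\Om$. Denote by $Z_I$ the set of $(x_0,u)\in Z\cap U$ with $u\in\Int\Om$ on a subset of $I$ of positive measure. Define $Z_{I,O}$ likewise, with $O$ in place of $\Int\Om$. These sets are open in $Z\cap U$.

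We claim that $Z_{I,O}$ is dense in $Z_I$. Let $(x_0,u)\in Z_I$, and let $o$ be the center of $O$. Choose $G\subset I$ of arbitrarily small positive measure on which $u$ is bounded and stays away from $\partial\Om$. Choose $\theta\in(0,1)$ with $u-\theta(o-u)\in\Om$ on $G$. Let $\chi$ be a periodic function of mean zero with values $1$ and $-\theta$. The controls $u+\chi(kt)1_G(o-u)$ take values in $\Om$. By \eqref{weak} and \eqref{eb}, the distance from the corresponding elements of $K$ to $Z$ tends to zero as $k\to\infty$. These controls equal $o$ on sets whose measures stay bounded away from zero for large $k$. The claim follows.

By Baire's theorem, arbitrarily close to $\ow$ there is $w=(x_0,u)\in Z_{[0,T]}$ that lies in none of the sets $Z_I\setminus Z_{I,O}$. Put $G:=\{t\mid u(t)\in\Int\Om\}$, and let $\lm$ be an abnormal multiplier at $w$. Then $h_{f_i}=0$ a.e.\ on $G$ for $i=1,\dots,m$.

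Suppose that $h_Y=0$ a.e.\ on $G$. Then $\dot h_Y=0$ a.e.\ on $G$. Let $t$ be a density point of $G$, and let $o\in\Int\Om$. By the choice of $w$, there are points $t_k\to t$ in $G$, outside any prescribed null set, with $u(t_k)\to o$. Hence \eqref{bracket} gives
\[
h_{\partial_tY+[f_0,Y]}(t)+\sum_io_ih_{[f_i,Y]}(t)=0.
\]
Since $o$ is arbitrary, all the coefficients vanish. By induction, $h_Y=0$ a.e.\ on $G$ for each field $Y$ of the countable family $\mathcal L$. The bracket condition yields $q\equiv0$. Thus $\nabla e^*\lm=0$ and $\lm=0$, so $x_w$ is normal. The last statement of (i) follows from Theorem~\ref{robinson}, applied to $E(\cdot)-\tau$ on $K$ at $w$.

(ii) Suppose that \eqref{eb} holds with $\gamma=1$. We first show that $\Lm=\{0\}$. Otherwise, (i) gives $w\in K$ arbitrarily close to $\ow$ with $0\ne E(w)\in\Lm$. Take $w'\in Z$ with $\|w-w'\|\le2\kappa|E(w)|$. Since $\pi A=0$, the mapping $\pi E$ has Lipschitz constant at most $1/(4\kappa)$ near $\ow$. This gives the contradiction
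\[
|E(w)|=|\pi E(w)-\pi E(w')|\le\tfrac12|E(w)|.
\]
Hence $\ox$ is normal if it is unsaturated.

Now let $\ou$ be bounded, and put $\Delta:=\R_+(K-\ow)$. Given $v\in\Delta$ with $Av\ne0$, apply \eqref{eb} to $\ow+rv$ with small $r$. We get $v'\in\Delta$ with $\|v'-v\|\le2\kappa|Av|$ and $|Av'|\le|Av|/2$. Iteration yields
\begin{equation}\label{linear}
\dist(v;\overline\Delta\cap N)\le4\kappa|Av|\quad\text{for all }v\in\Delta.
\end{equation}

Let $\Lm_+$ be the cone of abnormal multipliers at $\ow$, and take $\lm$ in its relative interior. Write $\sigma_\lm:=F^*q$ and $G:=\{t\mid\sigma_\lm(t)\ne0\}$, and define
\[
\phi(v):=\int_G\big\la\sigma_\lm/|\sigma_\lm|,\nu\big\ra\,dt.
\]
For $v\in\overline\Delta$ we have $\la\sigma_\lm,\nu\ra\le0$ a.e., and by \eqref{first} equality holds a.e.\ if also $v\in N$. Thus \eqref{linear} gives $-4\kappa|Av|\le\phi(v)\le0$ on $\Delta$. Separate the convex cone $\{(Av,\alpha)\mid v\in\Delta,\ \alpha\ge\phi(v)\}$ from the open convex cone $\{(y,\alpha)\mid\alpha<-4\kappa|y|\}$. We obtain $\mu\in\R^d$ with $\la\mu,Av\ra\le\phi(v)$ on $\Delta$. In particular, $\mu\in\Lm_+$.

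Let $\Om$ contain the ball with center $o$ and radius $\delta$. Testing with $\nu=1_{G'}(o-\ou)$ for measurable $G'\subset G$ gives
\[
\la\sigma_\mu,o-\ou\ra\le\big\la\sigma_\lm/|\sigma_\lm|,o-\ou\big\ra\le-\delta\quad\text{a.e.\ on }G.
\]
For small $\ve>0$ we have $\lm-\ve\mu\in\Lm_+$, and therefore $\la\sigma_\lm,o-\ou\ra\le-\ve\delta$ a.e.\ on $G$. Since $\ou$ is bounded and $\sigma_\lm$ is continuous, $|\sigma_\lm|$ is bounded away from zero on $G$. So $G$ is both open and closed in $[0,T]$. But $\sigma_\lm$ vanishes at almost every point where $\ou$ is interior, and hence $G$ is empty. Thus $\lm\in\Lm=\{0\}$. As zero lies in its relative interior, $\Lm_+$ is a subspace. Since $\Int\Om\ne\emptyset$, this subspace is contained in $\Lm$, and $\ox$ is normal.

Conversely, let $\ox$ be normal. Choose smooth $w_0,\dots,w_d\in K$ such that zero is interior to the convex hull of the vectors $A(w_j-\ow)$. Apply Theorem~\ref{robinson} to $E(w+\sum_ja_j(w_j-w))$, with parameter $w$ and unknown $a\in\R_+^{d+1}$, at $(\ow,0)$. This gives \eqref{eb} with $\gamma=1$ by a correction that preserves smoothness.
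\end{proof}

We close with examples. All except Example~\ref{martinet} have constant $F$ and thus belong to the class of constraints studied in \cite{mm}.

\begin{Example}[\textbf{the normal rule without a linear error bound}]
Consider
\[
\dot x_1=u\in[-1,1],\quad\dot x_2=x_1,\quad\dot x_3=x_1^2-x_2^2,\qquad x(0)=x(T)=0.
\]
The arc $\ox=0$ has corank one, and its second variation is a nonzero multiple of $\int_0^T(\dot\xi_2^2-\xi_2^2)\,dt$. By Wirtinger's inequality this form is indefinite exactly when $T>\pi$. For such $T$, Theorem~\ref{weakest} shows that the best order of subregularity is $1/2$. The normal rule then holds for all admissible costs minimized at $\ox$, although (H5) of \cite{mm} fails.

For $\pi<T<2\pi$, the product of $k$ copies of this system has corank $k$ and satisfies the assumptions on the constraints in Theorem~\ref{main}. Some of its forms $B_\lm$ have index one.
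\end{Example}

\begin{Example}[\textbf{sharpness of the order 1/3}]
Let $T=1$ and $\Om=\R^2$, and consider
\[
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_2,\quad\dot x_4=x_1^2+x_3^3,\qquad x(0)=x(1)=0.
\]
For $w$ near zero, a smooth correction of size $O(|E(w)|)$ enforces all the endpoint conditions except $x_4(1)=0$. Next replace $x_3$ by $x_3+st^2(1-t)^2$, changing $x_2$ and $u_2$ accordingly. The difference $(a+b)^3-a^3$ has the sign of $b$ and modulus at least $|b|^3/4$. So the remaining condition is met with $|s|=O(|E(w)|^{1/3})$. The constraints are thus subregular of order $1/3$ at $\ox=0$ in every $\X$.

Every feasible arc satisfies
\[
\int_0^1|x_1|\,dt\le\Big(\int_0^1x_1^2\,dt\Big)^{1/2}\le\|x_3\|_\infty^{3/2}\le\int_0^1|x_2|^{3/2}\,dt.
\]
Hence $\ox$ minimizes $\int_0^1(x_1+|x_2|^{3/2})\,dt$. The normal rule fails, because $\ell(v)=\int_0^1\xi_1\,dt$ does not vanish on $N$.
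\end{Example}

\begin{Example}[\textbf{sharpness with an analytic cost}]\label{martinet}
This is an adaptation of Montgomery's abnormal minimizer \cite{mon}. Take $\X=AC$, $T=1$, $\Om=\R^2$, and the Martinet system
\[
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1^2u_2,
\]
with the endpoints fixed at those of $\ox(t)=(0,t,0)$. Brackets of length at most three span $\R^3$. By the ball-box theorem \cite{mon}, an endpoint error $\ve$ can be removed by a path of length $O(\ve^{1/3})$. Traversing this path during a sufficiently short final time interval gives subregularity of order $1/3$.

Put $\nu:=(\dot x_1,\dot x_2-1)$ and $\Theta(x):=\int_0^1(\sqrt{1+|\nu|^2}-1)\,dt$. Near $\ox$, both $\|\nu\|_{L^1}^2$ and $\int_{\{|\nu|>1/2\}}|\nu|\,dt$ are $O(\Theta)$. For feasible arcs, the equality $\int_0^1x_1^2(1+\nu_2)\,dt=0$ gives
\[
\frac12\int_0^1x_1^2\,dt\le\|x_1\|_\infty^2\int_{\{|\nu|>1/2\}}|\nu|\,dt=O(\Theta^2).
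\]
So $\ox$ locally minimizes the admissible cost $\int_0^1x_1\,dt+\alpha\Theta(x)$ for large $\alpha$. Again $\ell(v)=\int_0^1\xi_1\,dt$, and the normal rule fails.
\end{Example}

\begin{Example}[\textbf{the assumptions on the arc are needed}]
Let $T=3$ and $\Om=\R$. Take smooth functions $a,b\ge0$ such that $a$ vanishes exactly on $[1,2]$, while $b$ is supported in $[1,2]$ and has integral one. Consider
\[
\dot x_1=u,\quad\dot x_2=a(t)x_1,\quad\dot x_3=b(t)x_2^2,\qquad x(0)=x(3)=0.
\]
Since $x_3(3)-x_3(0)=x_2(1)^2$, feasibility amounts to the linear conditions $x(0)=0$ and $x_1(3)=x_2(3)=x_2(1)=0$. The constraints are subregular of order $1/2$ at zero, where the second variation has rank one. The cost $\int_0^3bx_2\,dt$ vanishes on all feasible arcs, but $\ell(v)=\xi_2(1)$ does not vanish on $N$. Thus nondegeneracy cannot be omitted.

Next let $T=1$ and consider $\dot x_1=u\in[0,1]$, $\dot x_2=x_1$, with $x(0)=0$ and $x_2(1)=0$. The only feasible arc is zero, its control is on the boundary of $\Om$, and its second variation vanishes. The inequality $\int_0^1(1-t)u\,dt\ge\|u\|_{L^1}^2/2$ gives subregularity of order $1/2$. For the cost $-x_1(1)$, the normal rule would require a number $\mu$ with $\mu(1-t)\ge1$ a.e.\ on $[0,1]$, which is impossible. Thus unsaturation cannot be omitted.
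\end{Example}

\section{Conclusions}\label{concl}

For smooth control-affine constraints with affine endpoint equalities, the threshold order of subregularity for the normal multiplier rule at nondegenerate unsaturated arcs is exactly $1/3$. At such arcs of corank one with nonzero second variation, the square-root error bound is the weakest qualification condition for admissible costs. Under the assumptions of Theorem~\ref{collapse}(ii), the linear error bound coincides with classical normality. These theorems hold in every space of arcs between $\cC^\infty$ and $AC$.

Several questions are not settled here. One is whether (N1) suffices at unsaturated arcs without the requirement $\Om=\R^m$. Another is whether a bound of the form $o(\rho^{1/3})$ is enough, since the iteration in Lemma~\ref{cone} needs summable errors. It also remains to find a verifiable characterization of the square-root error bound in higher corank.

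\end{document}
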